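# The Sylvester–Hadamard game matrix almost never has the largest boosting gap: counterexamples to Conjecture 2 of Nie, Warmuth, Vishwanathan and Zhang for all but $n^{o(1)}$ values of $t$

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\hat H$ be the Sylvester Hadamard matrix of order $n=2^k$ without its first row. Nie, Warmuth, Vishwanathan and Zhang conjectured that, for every number $t$ of columns, no $\pm1$ matrix of the same size and of game value 0 has a larger boosting gap. Wu refuted this for $(n,t)=(16,6)$. We show that, for all large $k$, the conjecture fails for every $t$ with $2^{70\sqrt k}\le t\le n-s_0$, and that it fails by a factor of at least $1+c$. Here $s_0$ and $c>0$ are absolute constants, and the counterexample may depend on $t$. The main case is $t$ proportional to $n$, where bounds that hold up to constant factors cannot decide the question. There the counterexample is another Hadamard matrix, obtained from Sylvester's recursion by inserting random permutations. We prove that no sum of $t$ of its columns has entries of nearly constant absolute value. The proofs use no computation.

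## 1 Introduction

A boosting algorithm that has run for $t$ rounds uses at most $t$ columns of a game matrix. The gap is the part of the optimal margin that is lost by the best choice of $t$ columns. Nie, Warmuth, Vishwanathan and Zhang [1] obtained lower bounds for boosting from Hadamard matrices. Their Conjecture 2 says that the Hadamard game matrix maximizes the gap at every $t$.

Wu [2] showed that another Hadamard matrix of order 16 beats the Sylvester matrix at $t=6$, and left open whether the conjecture fails for other pairs $(n,t)$. We show that it fails for almost all pairs.

**Prior work.** Every Hadamard game matrix has gap at least $W(n,t)=\sqrt{1/t-1/n}$. This is the argument of [1], and a form of Welch's bound [3]. Grønlund, Larsen and Mathiasen [4] proved that every game with $n$ rows has gap $O(\sqrt{\log(2+n/t)/t})$. Extending Klein and Young [5], they showed that this is sharp when $t\ge\log n$ and $t/n$ is small. For $t$ proportional to $n$, these results give every Hadamard matrix a gap of at most a constant times $n^{-1/2}$, and at least $W(n,t)$. They cannot compare two such matrices.

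A comparison needs the leading constant, which depends on how flat a sum of columns can be. Schmidt [6] showed that the Sylvester matrix has asymptotically flat signed column sums in every large order. The analogue for Littlewood polynomials is in [7].

**Result.** For all large $n=2^k$, Conjecture 2 fails for the Sylvester matrix, by a constant factor, at all but $n^{o(1)}$ values of $t$ (Theorem 1). The main step constructs Hadamard matrices whose gap exceeds $W(n,t)$ by a constant factor, whenever $t$ and $n-t$ exceed a constant (Proposition 2). The Sylvester matrix comes within a factor $1+o(1)$ of $W(n,t)$ when $t\ge\varepsilon n$ and $n-t\to\infty$ (Proposition 3). Smaller $t$ is handled by standard methods.

## 2 Definitions and the conjecture

As in [1, 2], put $\mathrm{val}_D(U)=-\min_w\|Uw\|_\infty$, where $w$ ranges over probability vectors. We call $U$ *admissible* if it is an $(n-1)\times n$ matrix with entries $\pm1$ and $\mathrm{val}_D(U)=0$. Its gap is

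$$g_t(U)=\min\{\|Uw\|_\infty : w\text{ is a probability vector with at most }t\text{ nonzero entries}\}.$$

A Hadamard matrix $M$ is *normalized* if its first row is all ones. Deleting that row gives an admissible matrix $\hat M$. Throughout, $n=2^k$, and $H$ is the Sylvester matrix $H_{rc}=(-1)^{\langle r,c\rangle}$ with $r,c\in\mathbb F_2^k$. In this notation the conjecture reads as follows.

**Conjecture 2 of [1], for the Sylvester matrix.** *Every admissible $U$ satisfies $g_t(U)\le g_t(\hat H)$ for $1\le t\le n$.*

**A certificate.** We bound gaps from below by weak duality, as in [2]. Let $M$ be a normalized Hadamard matrix of order $n$, and let $S$ be a set of $s$ columns, $0<s<n$. We have $\hat M^\top\hat M=nI-J$, where $J$ is the all-ones matrix. So $\langle\hat M1_S,\hat Mw\rangle=-s$ for every probability vector $w$ that vanishes on $S$. Hence

$$g_{n-s}(\hat M)\ \ge\ \min_{|S|=s}\frac{s}{\|\hat M1_S\|_1}.\tag{1}$$

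Also $\|\hat M1_S\|_2^2=s(n-s)$, so $\|\hat M1_S\|_1\le\sqrt{ns(n-s)}$. With (1) this gives $g_t(\hat M)\ge W(n,t)>0$ for $t<n$.

The labels (T1)–(T7) refer to standard tools, which are stated in Section 5.

## 3 The counterexamples

**Theorem 1.** *There are absolute constants $c,\rho>0$ and $s_0,k_0$ with the following property. If $k\ge k_0$ and $2^{70\sqrt k}\le t\le n-s_0$, then some admissible $U$ satisfies*

$$g_t(U)\ \ge\ (1+c)\,g_t(\hat H).$$

*So Conjecture 2 is false for each such pair $(n,t)$. For $t\ge\rho n$ one can take $U=\hat M$ with $M$ a normalized Hadamard matrix.*

The theorem follows from three propositions.

**Proposition 2.** *There is an absolute constant $c_0\in(0,1)$ such that, for all large $k$ and every $s$ with $10^7\le s\le n-10^7$, some normalized Hadamard matrix $M$ of order $n$ satisfies*

$$\|\hat M1_S\|_1\le(1-c_0)\sqrt{ns(n-s)}\qquad\text{for all sets $S$ of size }s.$$

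*In particular $g_{n-s}(\hat M)\ge W(n,n-s)/(1-c_0)$.*

**Proposition 3.** *For every $\varepsilon\in(0,1)$ there is $s_0$ such that $g_t(\hat H)\le(1+\varepsilon)W(n,t)$ whenever $\varepsilon n\le t\le n-s_0$.*

**Proposition 4.** *There is an absolute constant $\rho>0$ such that, for all large $k$ and $2^{70\sqrt k}\le t\le\rho n$, some admissible $U$ satisfies $g_t(U)\ge2g_t(\hat H)$.*

*Proof of Theorem 1.* Proposition 4 covers $t\le\rho n$. For $t\ge\rho n$, use Proposition 3 with $\varepsilon=\min(\rho,c_0/2)$, and enlarge $s_0$ to at least $10^7$. The matrix of Proposition 2 then has

$$\frac{g_t(\hat M)}{g_t(\hat H)}\ge\frac1{(1-c_0)(1+c_0/2)}\ge1+\frac{c_0}2.\qquad\square$$

We prove Propositions 3 and 4 here, and Proposition 2 in Section 4.

### The Sylvester side

The plan is to build a nearly two-valued function by a martingale, and then to place copies of its spectrum in disjoint positions. To our knowledge this is also the plan of [7], and we do not claim it as new.

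*Proof of Proposition 3.* For a function $F$ on a binary vector space, write $\widetilde F(\theta)=\mathbb E_zF(z)(-1)^{\langle\theta,z\rangle}$. Its *spectrum* is the set of $\theta\ne0$ with $\widetilde F(\theta)\ne0$.

Fix $\alpha\in(0,1)$ and a large integer $R$. Let $a$ and $b$ be the largest integers strictly below $\sqrt{2^R\alpha/(1-\alpha)}$ and $\sqrt{2^R(1-\alpha)/\alpha}$, respectively. Then $ab<2^R$. As $R\to\infty$,

$$\frac a{a+b}\to\alpha,\qquad\frac{2^{R/2}}a\to\sqrt{\frac{1-\alpha}\alpha}.\tag{2}$$

*Step 1: coefficients that are powers of 2.* Start a simple random walk at $a$. Stop it when it reaches $0$ or $a+b$, or after $T$ steps. Give each internal node $\nu$ of the tree of histories its own variable $z_\nu\in\mathbb F_2$, and let the step taken at $\nu$ be $(-1)^{z_\nu}$. The final position is

$$F(z)=a+\sum_\nu I_\nu(z)(-1)^{z_\nu},$$

where $I_\nu$ indicates that the walk visits $\nu$. The function $I_\nu$ is a product of factors $\frac12(1\pm(-1)^{z_{\nu'}})$ over the strict ancestors $\nu'$ of $\nu$. Every character in the term of $\nu$ has $z_\nu$ as its deepest variable, so different nodes give different characters. Thus $|\widetilde F(\theta)|=2^{-h_\theta}$ on the spectrum, with integers $h_\theta\ge0$.

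We have $0\le F\le a+b$ and $\mathbb EF=a$, so $\operatorname{Var}F\le ab$. As $T\to\infty$, $\Pr[F\ne0]\to a/(a+b)$.

*Step 2: equal coefficients.* For each $\sigma$ in the spectrum and $1\le i\le h_\sigma$, take new variables $e_{\sigma i}\in\mathbb F_2$ and $y_{\sigma i}\in\sigma^\perp$. Put

$$G=F\Big(z+\sum_{\sigma,i}e_{\sigma i}y_{\sigma i}\Big).$$

Then $G$ has the same value distribution as $F$. The substitution multiplies the character $\theta$ by the factors $(-1)^{e_{\sigma i}\langle\theta,y_{\sigma i}\rangle}$. Such a factor is 1 if $\theta\in\{0,\sigma\}$. Otherwise it is a sum of four distinct characters with coefficients $\pm\frac12$.

So all coefficients on the spectrum $\Lambda$ of $G$ have absolute value $2^{-h}$, where $h=\sum_\sigma h_\sigma$. By Parseval's identity, $|\Lambda|\le4^hab$.

*Step 3: packing.* Let $k\equiv R\pmod 2$ be large. Put $p=(k+R)/2+h$ and $q=k-p$. Consider the hypergraph on $\mathbb F_2^p\setminus\{0\}$ whose edges are the images of $\Lambda$ under injective linear maps. The group $GL_p(\mathbb F_2)$ is 2-transitive on the vertices. So the hypergraph is regular, and the ratio of codegree to degree is $(|\Lambda|-1)/(2^p-2)$, which tends to 0.

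We have $2^q|\Lambda|\le2^p\,ab/2^R$, and $ab/2^R$ is a constant below 1. By (T1) there are injective linear maps $L_y$, $y\in\mathbb F_2^q$, such that the sets $L_y\Lambda$ are disjoint.

Define $f(x,y)=G(L_y^\top x)$ on $\mathbb F_2^p\times\mathbb F_2^q=\mathbb F_2^k$. Each $L_y^\top$ is surjective, so each $f(\cdot,y)$ has the value distribution of $F$. In particular $\widetilde f(0,\zeta)=0$ for $\zeta\ne0$. For $\xi\ne0$, at most one $y$ contributes to $\widetilde f(\xi,\zeta)$, so

$$|\widetilde f(\xi,\zeta)|\le2^{-q-h}=2^{R/2}/\sqrt n.$$

The probability vector $w=f/(an)$ therefore has $n\Pr[F\ne0]$ nonzero entries, and $\|\hat Hw\|_\infty\le2^{R/2}/(a\sqrt n)$.

Take $R$ large, once for each parity, then $T$ large, and then $k$ large. By (2), the support of $w$ has size $(\alpha+o(1))n$, and $\|\hat Hw\|_\infty\le(1+o(1))W(n,\alpha n)$. Since $g_t$ is nonincreasing in $t$, a finite grid of values of $\alpha$ gives

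$$g_t(\hat H)\le(1+o(1))W(n,t)\quad\text{uniformly for $t/n$ in a compact subset of }(0,1).\tag{3}$$

*Step 4: $t$ close to $n$.* It remains to treat $s_0\le s=n-t\le\varepsilon n/3$. Let $n'\le n$ be the least power of 2 that is at least $3s/\varepsilon$. Then $\varepsilon/6<s/n'\le\varepsilon/3$. On a subspace of size $n'$, take the vector $w'$ with at least $s$ zeros given by (3). Put $w=(n'/n)w'$ on the subspace and $w=1/n$ elsewhere.

For $r\ne0$, the entry $(Hw)_r$ is 0 if $r$ annihilates the subspace. Otherwise it is $n'/n$ times the corresponding entry for $w'$. For large $s_0$ we get

$$\|\hat Hw\|_\infty\le\frac{1+\varepsilon/3}{\sqrt{1-\varepsilon/3}}\cdot\frac{\sqrt s}n\le(1+\varepsilon)W(n,t).\qquad\square$$

### Few columns

Here we compare dual BCH codes with a random matrix. The lower bound is of the kind proved in [4, 5]. We include a proof because we need an admissible matrix.

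*Proof of Proposition 4.* Put $j=\lfloor\log_2t\rfloor$ and $D=\lceil k/j\rceil$. Choose an injective $\mathbb F_2$-linear map $r\mapsto P_r$ from $\mathbb F_2^k$ to the polynomials $\sum_{i=1}^Dc_iX^{2i-1}$ over $\mathbb F_{2^j}$. Each $x\in\mathbb F_{2^j}$ defines a column $c(x)$ by $\langle r,c(x)\rangle=\operatorname{Tr}P_r(x)$. Averaging these columns and using (T2) gives

$$g_t(\hat H)\le(2D-2)2^{-j/2}\le\frac kj\sqrt{\frac8t}.$$

Now put $h=\lfloor\frac15\ln(n/t)\rfloor$. For small $\rho$ we have $1\le h\le t$. Let $w$ be a probability vector on $t$ coordinates, and let $x$ be a uniform sign vector. Split the coordinates into $h$ groups of size at most $2t/h$, and let $w_i$ be the part of $w$ in group $i$.

The fourth moment of $\langle x,w_i\rangle$ is at most $3\|w_i\|_2^4$. By the Paley–Zygmund inequality and symmetry, with probability at least $3/32$,

$$\langle x,w_i\rangle\ge\tfrac12\|w_i\|_2\ge\|w_i\|_1\sqrt{h/(8t)}.$$

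So the halfspace $\langle x,w\rangle\ge\sqrt{h/(8t)}$ has probability at least $(3/32)^h>\sqrt{t/n}$.

Take $n/2$ independent uniform sign rows of length $n$. Apply (T3) to each set of $t$ columns, with VC dimension $t+1$. The probability that one of the halfspaces above contains no row is at most

$$2(en/t)^{3t}\,2^{-t\sqrt{n/t}/4}.$$

This is below $1/2$ if $\rho$ is small. By (T4), the matrix has value 0 with probability at least $1/2$. Fix an outcome with both properties, and repeat rows to obtain $n-1$ of them. The resulting $U$ is admissible and has $g_t(U)\ge\sqrt{h/(8t)}$.

Thus $g_t(U)/g_t(\hat H)\ge j\sqrt h/(8k)$. If $t\le\sqrt n$, then $j\ge69\sqrt k$ and $h\ge k/15$ for large $k$, so the ratio exceeds 2. If $t>\sqrt n$, then $j\ge k/3$, so the ratio is at least $\sqrt h/24$. This exceeds 2 if $\rho$ is small. □

## 4 Hadamard matrices without flat column sums

This section proves Proposition 2. Put $m=n/2$. Our matrices have the form

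$$M=\begin{pmatrix}K&K\\KP&-KP\end{pmatrix},\tag{4}$$

where $K$ is a normalized Hadamard matrix of order $m$ and $P$ is a permutation matrix. Then $M$ is a normalized Hadamard matrix. Doubling with a permutation is a standard source of inequivalent Hadamard matrices; see [8].

Write $1_S=(x,y)$ with $x,y\in\{0,1\}^m$. Then

$$M1_S=\big(K(x+y),\ KP(x-y)\big).$$

The vector $x+y$ determines the support of $x-y$. We choose $K$ so that few vectors have a nearly flat image. A random $P$ then fails to match the supports of any two of them.

### Sets of linear size

The Kac–Bernstein theorem [9] says that if $X,Y$ are independent, and $X+Y,X-Y$ are also independent, then $X$ and $Y$ are Gaussian. An integer-valued Gaussian is constant. We need a stable form of this fact. We write $\operatorname{Ent}$ for Shannon entropy, with natural logarithms.

**Lemma 5.** *Let $X,Y$ be integer random variables with finite support, and let $\mu$ be the average of their laws. Put*

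$$f=2\operatorname{Ent}(\mu)-\operatorname{Ent}(X,Y),\qquad b=\operatorname{Ent}(X+Y)+\operatorname{Ent}(X-Y)-\operatorname{Ent}(X,Y).$$

*Then $f,b\ge0$, and $\mu$ has an atom of mass at least $1-15\sqrt{f+b}$.*

*Proof.* The number $f$ is the relative entropy of the law of $(X,Y)$ with respect to $\mu\otimes\mu$. The number $b$ is the mutual information of $X+Y$ and $X-Y$. So both are nonnegative.

Let $\phi$ be the characteristic function of $\mu$. Pinsker's inequality (T5) and the identity $2X=(X+Y)+(X-Y)$ give

$$|\phi(2\theta)|\le|\mathbb Ee^{i\theta(X+Y)}|\,|\mathbb Ee^{i\theta(X-Y)}|+\sqrt{2f}+\sqrt{2b}\le|\phi(\theta)|^4+\kappa,$$

where $\kappa=3\sqrt{2f}+\sqrt{2b}\le5\sqrt{f+b}$. If $\kappa>1/3$ there is nothing to prove.

Otherwise $1-2\kappa\ge(1-\kappa)^4$. So $|\phi(2\theta)|\ge1-\kappa$ implies $|\phi(\theta)|\ge1-\kappa$. Since $\phi=1$ on $2\pi\mathbb Z$, induction gives $|\phi|\ge1-\kappa$ at all dyadic rational multiples of $2\pi$. By continuity this holds everywhere. Finally,

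$$\max_z\mu(z)\ge\sum_z\mu(z)^2=\frac1{2\pi}\int_0^{2\pi}|\phi|^2\ge1-2\kappa.\qquad\square$$

Call $v\in\{0,\pm1\}^m$ *$\delta$-flat for $K$* if $\|\hat Kv-\lambda\sigma\|_2\le\delta m$ for some $\sigma\in\{\pm1\}^{m-1}$ and some integer $0\le\lambda\le m$.

**Lemma 6.** *For every $\eta>0$ there is $\delta>0$ such that, for every large power $m$ of 2, some normalized Hadamard matrix $K$ of order $m$ has at most $e^{\eta m}$ $\delta$-flat vectors.*

*Proof.* Fix a large integer $\ell$, depending only on $\eta$, and put $\delta=2^{-\ell/2}$. The exponents in the factors $m^{O(1)}$ below depend only on $\ell$.

*The matrix.* For each binary word $\nu$ of length $|\nu|\le\ell$, take an independent uniform permutation matrix $P_\nu$ of order $m_\nu=m2^{-|\nu|}$. Let $B$ be the Sylvester matrix of order $m2^{-\ell}$. Define

$$K_\nu=BP_\nu\quad(|\nu|=\ell),\qquad K_\nu=\begin{pmatrix}K_{\nu0}&K_{\nu0}\\K_{\nu1}&-K_{\nu1}\end{pmatrix}P_\nu\quad(|\nu|<\ell).$$

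Then $K=K_\emptyset$ is a normalized Hadamard matrix.

*Profiles.* Fix $v=v_\emptyset\in\{0,\pm1\}^m$. For $|\nu|<\ell$, split $P_\nu v_\nu$ into halves $x_\nu,y_\nu$, and put

$$v_{\nu0}=x_\nu+y_\nu,\qquad v_{\nu1}=x_\nu-y_\nu.$$

All entries are integers of absolute value at most $2^\ell$. Let $V\in\mathbb Z^m$ be the concatenation of the vectors $P_\nu v_\nu$ with $|\nu|=\ell$. Then $Kv=(I\otimes B)V$.

Let $\mu_\nu$ be the empirical law of the entries of $v_\nu$. For $|\nu|<\ell$, let $(X_\nu,Y_\nu)$ be the pair of entries of $x_\nu$ and $y_\nu$ at a common uniform position. Let $f_\nu,b_\nu$ be the numbers of Lemma 5 for this pair.

The list of the laws of these pairs is the *profile* of $v$. There are $m^{O(1)}$ possible profiles. A profile determines all the $\mu_\nu$, and also the three numbers

$$\Phi=\sum_{|\nu|<\ell}2^{-|\nu|-1}f_\nu,\qquad\Psi=\sum_{|\nu|<\ell}2^{-|\nu|-1}b_\nu,\qquad E=2^{-\ell}\sum_{|\nu|=\ell}\operatorname{Ent}(\mu_\nu).$$

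We have $b_\nu-f_\nu=\operatorname{Ent}(\mu_{\nu0})+\operatorname{Ent}(\mu_{\nu1})-2\operatorname{Ent}(\mu_\nu)$. The weighted sum telescopes, so

$$\Psi-\Phi=E-\operatorname{Ent}(\mu_\emptyset)\le E.\tag{5}$$

*The probability of a profile.* Reveal the permutations from the root down. Given $v_\nu$, the vector $P_\nu v_\nu$ is a uniform rearrangement of it. By (T5), there are at least $m^{-O(1)}e^{m_\nu\operatorname{Ent}(\mu_\nu)}$ rearrangements. At most $e^{(m_\nu/2)\operatorname{Ent}(X_\nu,Y_\nu)}$ of them give a prescribed pair law. Multiplying over $|\nu|<\ell$, we find that $v$ has a prescribed profile with probability at most

$$m^{O(1)}e^{-m\Phi}.\tag{6}$$

*The probability of flatness.* Condition on the permutations with $|\nu|<\ell$. Then $V$ is uniform on a set of at least $m^{-O(1)}e^{mE}$ integer vectors.

The first entry of $Kv$ is an integer in $[-m,m]$. So if $v$ is $\delta$-flat, then $Kv$ is within distance $\delta m$ of a fixed set of $m^{O(1)}2^m$ points. The matrix $I\otimes B$ multiplies lengths by $\delta\sqrt m$. Hence $V$ lies in one of $m^{O(1)}2^m$ fixed balls of radius $\sqrt m$.

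Each ball contains at most $6.3^m$ integer points. Indeed, the unit cubes centred at these points lie in a ball of radius $1.5\sqrt m$, whose volume is at most $(1.5\sqrt{2\pi e})^m$. By (5) and (6), the probability that $v$ has a prescribed profile and is $\delta$-flat is at most

$$m^{O(1)}13^me^{-m(\Phi+E)}\le m^{O(1)}13^me^{-m\Psi}.\tag{7}$$

Sum (6) and (7) over the $3^m$ vectors and all profiles. Since $3<e^2$ and $39<e^4$, we can fix the permutations so that every $\delta$-flat vector has $\Phi\le2$ and $\Psi\le4$.

*Counting.* Let $v$ be $\delta$-flat. Since $\Phi+\Psi\le6$, there is a depth $i<\ell$ at which the average of $f_\nu+b_\nu$ is at most $12/\ell$. Put $\beta=15\sqrt{12/\ell}$. By Lemma 5 and concavity of the square root, each $v_\nu$ of depth $i$ is constant outside an exceptional set, and these sets have total size at most $\beta m$.

The map $v\mapsto(v_\nu)_{|\nu|=i}$ is linear and invertible. So $v$ lies in one of at most $\ell\binom m{\lfloor\beta m\rfloor}$ subspaces, each of dimension at most $\beta m+2^\ell$. A subspace of dimension $d$ projects injectively to some $d$ coordinates, so it contains at most $3^d$ vectors of $\{0,\pm1\}^m$.

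There are therefore at most $\ell\,3^{2^\ell}(3e/\beta)^{\beta m}$ $\delta$-flat vectors. This is at most $e^{\eta m}$ if first $\ell$, and then $m$, is large. □

**Lemma 7.** *For every $\gamma\in(0,\frac12]$ there is $c_\gamma>0$ such that, for all large $k$, some matrix (4) satisfies $\|\hat M1_S\|_1\le(1-c_\gamma)\sqrt{ns(n-s)}$ for all sets $S$ with $\gamma n\le s=|S|\le(1-\gamma)n$.*

*Proof.* Take $K$ and $\delta$ from Lemma 6 with $\eta=\gamma/8$. Consider the pairs $(v,v')$ of $\delta$-flat vectors for which the zero set of $v$ has size $j\in[\gamma m/2,\,3m/4]$. A uniform permutation maps this zero set onto the support of $v'$ with probability at most $\binom mj^{-1}\le2^{-\gamma m/2}$. There are at most $e^{\gamma m/4}<2^{\gamma m/2}$ pairs. Fix $P$ so that this happens for no pair.

Put $c_\gamma=\min(\delta^2/8,1/100)$, and suppose that $S$ violates the inequality. Let $u=1_S-(s/n)\mathbf 1$ and $\lambda=\|u\|_2$. Then $\lambda^2=s(n-s)/n\in[\gamma m,m/2]$, and $Mu=(0,\hat M1_S)$. Let $\sigma\in\{\pm1\}^n$ be a vector of signs of $Mu$. We get

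$$\|Mu-\lambda\sigma\|_2^2=2n\lambda^2-2\lambda\|Mu\|_1<2c_\gamma n\lambda^2\le(\delta m/2)^2.\tag{8}$$

Rounding $\lambda$ to an integer changes the distance in each half by at most $\sqrt m$. Also $\hat K\mathbf 1=0$. So, for large $m$, both $v=x+y-\mathbf 1$ and $v'=P(x-y)$ are $\delta$-flat for $K$.

The lower half of $Mu$ has length $\sqrt m\,\|x-y\|_2$. By (8), $\|x-y\|_2$ differs from $\lambda$ by at most $2\sqrt{c_\gamma}\,\lambda\le\lambda/5$. So the support of $x-y$ has size in $[\gamma m/2,\,3m/4]$. This support is the zero set of $v$, and $P$ maps it onto the support of $v'$. This contradicts the choice of $P$. □

### Small sets

For small $s$ the bound $e^{\eta m}$ is too weak, and we use a different $K$. It is a block construction of Diţă type [10] with random signs.

**Lemma 8.** *Let $c_1=10^{-8}$. There is an absolute constant $\gamma>0$ such that, if $10^7\le s\le\gamma n$, some matrix (4) satisfies $\|M1_S\|_1\le(1-c_1)n\sqrt s$ for all sets $S$ of size $s$.*

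*Proof.* Put $Q=m/s$. By choosing $\gamma$ small we may assume that $Q$ exceeds any given constant. Let $a$ be a power of 2 in $[Q^{1/4}/2,\,Q^{1/4}]$, and put $b=m/a$. Let $A$ and $B$ be the Sylvester matrices of orders $a$ and $b$. Define

$$K_{(i,r),(i',d)}=A_{ii'}\,\sigma_{id}\,B_{rd},$$

where $\sigma_{0d}=1$ and the other $\sigma_{id}$ are independent uniform signs. This is a normalized Hadamard matrix.

The index $d$ splits a vector $v\in\mathbb Z^m$ into $b$ blocks $v_d$ of length $a$. Call $v$ *spread* if $\|v\|_1\le s$, $\|v\|_2^2\le2s$, and at least $s/20$ blocks are nonzero.

*The choice of signs.* We show that the signs can be chosen so that

$$\|Kv\|_1\le m\|v\|_2-2c_1m\sqrt s\qquad\text{for every spread }v.\tag{9}$$

Fix a spread $v$. The set $\mathcal D$ of blocks with $1\le\|v_d\|_1\le40$ has at least $s/40$ elements. Put $u_{id}=(Av_d)_i$. For $d\in\mathcal D$ we have $|u_{id}|\le40$ and $\sum_iu_{id}^2\ge a$. So $u_{id}\ne0$ for at least $a/1600-1\ge a/3200$ indices $i\ne0$.

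Condition on the signs with $d\notin\mathcal D$. For $i\ne0$, let $N_i$ be the number of $d\in\mathcal D$ with $u_{id}\ne0$. By (T6), if $N_i\ge1$, the absolute value of

$$(Kv)_{ir}=\sum_dB_{rd}\sigma_{id}u_{id}$$

takes each value with probability at most $2/\sqrt{N_i}$.

An integer variable with atoms at most $p$ has variance at least $(p^{-2}-1)/12$. To see this, add an independent uniform variable on $[-\frac12,\frac12]$. The sum has density at most $p$, and hence variance at least $1/(12p^2)$. It follows that

$$\sum_{i,r}\operatorname{Var}|(Kv)_{ir}|\ge\frac b{48}\cdot\frac s{40}\cdot\frac a{3200}-\frac m{12}\ge10^{-7}ms.$$

We always have $\|Kv\|_2^2=m\|v\|_2^2$. So the Cauchy–Schwarz inequality and $\|v\|_2^2\le2s$ give

$$\mathbb E\|Kv\|_1\le m\sqrt{\|v\|_2^2-10^{-7}s}\le m\|v\|_2-3c_1m\sqrt s.$$

As a function of the remaining signs, $\|Kv\|_1$ is convex and $40\sqrt{mb}$-Lipschitz. By (T7), inequality (9) fails for $v$ with probability at most $\exp(-c_1^2as/12800)$. There are at most $\binom{2m+s}s\le(3eQ)^s$ spread vectors, and $a\ge Q^{1/4}/2$. For large $Q$, a union bound proves (9).

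*The choice of $P$.* Call a set of $j\in[s/2,s]$ coordinates *clustered* if it meets fewer than $s/20$ blocks. Such a set lies in $\lfloor j/10\rfloor$ blocks, so there are at most $(28m/j)^{j/10}a^j$ clustered sets of size $j$. A uniform permutation maps some clustered set onto a clustered set with probability at most

$$\sum_{s/2\le j\le s}\Big((28m/j)^{1/5}a^2\,\frac jm\Big)^j\le\sum_{j\ge1}\big(2Q^{-3/10}\big)^j<1.$$

Fix $P$ so that this does not happen.

*Conclusion.* Let $j\le s$ be the size of the support of $x-y$. Then $\|x-y\|_2^2=j$ and $\|x+y\|_2^2=2s-j$. Since $\|Kv\|_1\le m\|v\|_2$ for all $v$,

$$\|M1_S\|_1\le m\big(\sqrt{2s-j}+\sqrt j\big)\le n\sqrt s.$$

If $j<s/2$, the middle expression is below $0.97\,n\sqrt s$. If $j\ge s/2$, then the support of $x-y$ and its image under $P$ are not both clustered. So $x+y$ or $P(x-y)$ is spread, and (9) saves $2c_1m\sqrt s=c_1n\sqrt s$. □

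*Proof of Proposition 2.* Since $\hat M1_S=-\hat M1_{S^c}$, we may assume $s\le n/2$. Take $\gamma\le c_1/2$ as in Lemma 8. For $s\le\gamma n$, that lemma gives

$$\|\hat M1_S\|_1\le(1-c_1)n\sqrt s\le(1-c_1/2)\sqrt{ns(n-s)}.$$

For $s>\gamma n$, use Lemma 7. Put $c_0=\min(c_1/2,c_\gamma)$. The bound on the gap follows from (1). □

**Remark 1 (The excess).** Best [11] showed that the sum of the entries of a Hadamard matrix is at most $n^{3/2}$. After sign changes of rows and columns, the Sylvester matrix attains this bound asymptotically [6]. The matrix $M$ of Lemma 7 with $\gamma=1/4$ does not. Indeed, for $z=2\cdot1_S-\mathbf 1$ we have $\|Mz\|_1\le n+2\|\hat M1_S\|_1$. Use Lemma 7 if $n/4\le|S|\le3n/4$, and the Cauchy–Schwarz bound otherwise. For all large $k$ this gives

$$\max_{z,z'\in\{\pm1\}^n}\langle z',Mz\rangle\le(1-c')n^{3/2},$$

with an absolute constant $c'>0$.

## 5 What the proof relies on

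The proofs use the following published results.

- **(T1)** *Pippenger's theorem* [12, Section 4.7]. For $r\ge2$ and $\varepsilon>0$ there is $\eta>0$ such that every $r$-uniform, $D$-regular hypergraph with $D\ge1$ and all codegrees at most $\eta D$ has a matching that covers at least a fraction $1-\varepsilon$ of the vertices.
- **(T2)** *Weil's bound* [13, Theorem 5.38]. A polynomial $P$ of odd degree $d$ over $\mathbb F_{2^j}$ satisfies $|\sum_x(-1)^{\operatorname{Tr}P(x)}|\le(d-1)2^{j/2}$.
- **(T3)** *The $\varepsilon$-net theorem* [14]. Take a family of subsets of a finite probability space, of VC dimension at most $d$, and take $N\ge\max(d,8/p)$ independent samples. The probability that some set of measure greater than $p$ contains no sample is at most $2(2eN/d)^d2^{-pN/2}$.
- **(T4)** *Wendel's theorem* [15]. The convex hull of $2d$ independent points from a symmetric density on $\mathbb R^d$ contains 0 with probability $1/2$. This event is closed. Adding Gaussian noise that tends to 0 therefore shows that its probability is at least $1/2$ for uniform sign vectors.
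- **(T5)** *Types and Pinsker's inequality* [16, Chapter 11]. Over an alphabet of size $q$, strings of length $N$ have at most $(N+1)^q$ empirical laws. If $\mu$ is one of them, the number of strings with this law lies between $(N+1)^{-q}e^{N\operatorname{Ent}(\mu)}$ and $e^{N\operatorname{Ent}(\mu)}$. Two laws with relative entropy $D$ have $\ell_1$ distance at most $\sqrt{2D}$.
- **(T6)** *The Erdős–Littlewood–Offord bound* [17]. A sum of $N\ge1$ nonzero reals with independent uniform signs takes each value with probability at most $N^{-1/2}$.
- **(T7)** *Convex concentration* [18, Theorem 6.10]. If $f$ is convex and $L$-Lipschitz on $[-1,1]^N$ in the Euclidean norm, and $\sigma$ is a uniform sign vector, then $\Pr[f(\sigma)>\mathbb Ef(\sigma)+\tau]\le e^{-\tau^2/(8L^2)}$ for $\tau>0$.

## 6 Limits

- The constant $c$ is very small, and $s_0$ and $k_0$ are very large. The theorem gives no new small counterexample.
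- Some values of $t$ must be excluded at both ends. For $t\le k$, any $t$ points of $\mathbb F_2^k$ lie in an affine hyperplane, so $g_t(\hat H)=1$ and the conjecture holds. For $t\ge n-2$ it is verified in [1]. We do not decide the ranges $k<t<2^{70\sqrt k}$ and $n-s_0<t<n-2$.
- The theorem concerns the Sylvester matrix. It does not address the reading in which the Hadamard matrix may be chosen. It also does not determine the largest possible gap for $t$ proportional to $n$.
- Remark 1 is a by-product, and we claim no priority for it. We recall informal online work on $\pm1$ quadratic forms that also randomizes Sylvester's recursion, but we cannot give a reference. No result from it is used here.

## References

[1] J. Nie, M. K. Warmuth, S. V. N. Vishwanathan and X. Zhang. Open Problem: Lower bounds for Boosting with Hadamard Matrices. *COLT 2013*, PMLR 30:1076–1079, 2013.

[2] Q. Wu. The Sylvester–Hadamard game matrix does not have the largest boosting gap: a counterexample to Conjecture 2 of Nie, Warmuth, Vishwanathan and Zhang. Preprint, 27 November 2026.

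[3] L. R. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inform. Theory* 20:397–399, 1974.

[4] A. Grønlund, K. G. Larsen and A. Mathiasen. Optimal Minimal Margin Maximization with Boosting. arXiv:1901.10789, 2019.

[5] P. Klein and N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *IPCO 1999*, pages 320–327.

[6] K.-U. Schmidt. Asymptotically optimal Boolean functions. *J. Combin. Theory Ser. A* 164:50–59, 2019.

[7] OpenAI. Asymptotically minimal maxima of real Littlewood polynomials. Preprint, September 2026. `github.com/openai/math`

[8] C. Lam, S. Lam and V. D. Tonchev. Bounds on the number of affine, symmetric, and Hadamard designs and matrices. *J. Combin. Theory Ser. A* 92:186–196, 2000.

[9] M. Kac. On a characterization of the normal distribution. *Amer. J. Math.* 61:726–728, 1939.

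[10] P. Diţă. Some results on the parametrization of complex Hadamard matrices. *J. Phys. A* 37:5355–5374, 2004.

[11] M. R. Best. The excess of a Hadamard matrix. *Indag. Math.* 39:357–361, 1977.

[12] N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[13] R. Lidl and H. Niederreiter. *Finite Fields*, 2nd edition. Cambridge University Press, 1997.

[14] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36:929–965, 1989.

[15] J. G. Wendel. A problem in geometric probability. *Math. Scand.* 11:109–111, 1962.

[16] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[17] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51:898–902, 1945.

[18] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
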